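# Generic Identification of Causal Models from Coarse Self-Reports: The Exact Number of Types When the Outcome Is Rich

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies a causal model in which an unobservable with $K$ values confounds a treatment with $n$ values. Two self-reports are available: one has $p$ answers and may depend on the outcome, and the other has $q$ answers and may depend on the treatment, with $p,q,n\ge2$. The theorem of Hu (2021) requires $p=q=K$. Under the same conditional independence, and for a finite outcome with more than $nK(q-1)$ values, we show that the joint distribution of all five variables is generically identified, globally and up to labels, if and only if
$$K(p+n-1)<npq,\qquad K\le n(q-1),\qquad (p,q,K)\ne(2,2,3).$$
With sufficiently many treatment and outcome values, the reports therefore generically identify up to $pq-1$ types, unless both are binary. The same threshold applies to continuous outcomes under a variation condition.

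## 1 Introduction

Suppose an outcome $Y$ is caused by an observed treatment $X$ and an unobserved type $U$. The complete causal model is the conditional distribution $f_{Y|X,U}$. Once $f_{Y,X,U}$ is known, so are the type-specific effects
$$E(Y|X=x_1,U)-E(Y|X=x_0,U)$$
and their averages over the population and over the treated.

Hu (2021) identifies this distribution from two survey answers. The first, $Z$, may depend on $(X,U)$, and the second, $W$, may depend on $(Y,U)$. His Theorem 1 requires each answer to have as many values as $U$, because its proof inverts observed matrices. Survey scales are short, however, and he lists measurements with a smaller support than the unobservable as a question for further work. This paper shows that point identification survives well into that range, and finds exactly where it generically stops when the outcome has many values.

The matrix argument goes back to Carroll, Chen and Hu (2010) and Hu and Shum (2012). Allman, Rhodes, Stanghellini and Valtorta (2015, model 4-3b) prove generic identification of the same factorization when $K\le\min(p,q)$, where $K$, $p$ and $q$ count the values of $U$, $W$ and $Z$. To my knowledge, that is the largest range previously established. Kasahara and Shimotsu (2009) and Higgins and Jochmans (2023) treat related dynamic mixtures. Alexandr, Coons and Sturma (2024) compute the dimension of two-component mixtures on decomposable graphs, which include the present one.

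Results that allow more types than categories use information that is absent here. Kruskal (1977) and Allman, Matias and Rhodes (2009) need three conditionally independent measurements. Given $U$, our observables form the chain $W-Y-X-Z$, which no conditioning splits into three parts. Gong, Lin, Cong and De Lathauwer (2018) study a similarly coupled factorization with deficient rank. Their algebraic uniqueness theorem needs at least $K$ matrices in each cell, whereas we observe one for each $(y,x)$.

Let $X$ have $n$ values. For outcomes with more than $nK(q-1)$ values, I show that generic identification holds exactly when $K\le K^*$, where
$$K^*(p,q,n)=\min\left\{n(q-1),\ \left\lfloor\frac{npq-1}{p+n-1}\right\rfloor\right\},\tag{1}$$
except that $K^*(2,2,n)=2$. The table gives some values.

| $(p,q)$ | earlier bound | $n=2$ | $n=3$ | $n=10$ | large $n$ |
|---|---|---|---|---|---|
| $(2,5)$ | 2 | 6 | 7 | 9 | 9 |
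| $(3,3)$ | 3 | 4 | 5 | 7 | 8 |
| $(5,5)$ | 5 | 8 | 10 | 17 | 24 |
| $(10,10)$ | 10 | 18 | 24 | 52 | 99 |

The proof replaces eigenvectors with tangent hyperplanes. The idea that a tangent hyperplane must touch every competing decomposition comes from Chiantini and Ciliberto (2002) and Chiantini and Ottaviani (2012). Checking a rank at a specially chosen point is also standard; see Abo, Ottaviani and Peterson (2009). The new steps are to construct a suitable hyperplane for every $K\le K^*$ and to recover the unknown reporting probabilities from it.

Section 2 sets out the model, and Section 3 states the main theorem. Section 4 treats continuous outcomes, and Section 5 concludes. The Appendix contains the proofs.

## 2 Coarse Self-Reports

We keep the survey design of Hu (2021) and his exclusion restrictions.

**Assumption 1** (Conditional independence) $f_{W|Y,X,Z,U}=f_{W|Y,U}$ and $f_{Y|Z,X,U}=f_{Y|X,U}$.

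The supports may now differ. Write $[k]=\{1,\dots,k\}$.

**Assumption 2** $W$, $Z$, $X$ and $U$ take values in $[p]$, $[q]$, $[n]$ and $[K]$, with $p,q,n\ge2$.

Until Section 4, $Y$ takes values in $[m]$. Assumption 1 is equivalent to
$$f_{W,Y,Z,X,U}=f_{W|Y,U}\,f_{Y,X,U}\,f_{Z|X,U}.\tag{2}$$
We call the three factors a *structure*. Zero probabilities are allowed, so structures with fewer than $K$ types are included.

A structure is *identified* if every structure with the same $f_{W,Y,Z,X}$ is obtained from it by one permutation of the values of $U$. Average treatment effects do not depend on this permutation. A normalization such as strict monotonicity of $E[W|Y=y_1,U=u]$ in $u$ removes it.

A property holds *generically* if it holds outside the zero set of a polynomial that does not vanish on the whole parameter set. Such an exceptional set has Lebesgue measure zero. Only the true structure is required to be generic; its competitors are unrestricted.

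## 3 Nonparametric Identification

Define the matrices
$$A_y=[f_{W|Y,U}(w|y,u)]_{w,u},\qquad B_x=[f_{Z|X,U}(z|x,u)]_{z,u},$$
and let $D_{y,x}$ be diagonal with entries $f_{Y,X,U}(y,x,u)$. Summing (2) over $U$ gives
$$M_{y,x}\equiv[f_{W,Y,Z,X}(w,y,z,x)]_{w,z}=A_yD_{y,x}B_x^T.\tag{3}$$
When $K>\max(p,q)$, neither $A_y$ nor $B_x$ has a left inverse. We use instead the fact that $B=(B_1,\dots,B_n)$ is common to all outcomes. For each $y$, the array $(M_{y,1},\dots,M_{y,n})$ has $npq$ entries, while its own unknowns number
$$d=K(p+n-1).$$
If $d<npq$, all these arrays lie on a proper algebraic subset that depends only on $B$. We show that this subset determines $B$, and that a generic point on it has only one decomposition, under the following condition.

**Assumption 3** (Number of types) $K\le K^*(p,q,n)$. Equivalently, (i) $K(p+n-1)<npq$; (ii) $K\le n(q-1)$; and (iii) $(p,q,K)\ne(2,2,3)$.

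We also need enough points on the subset. Note that $B$ has $nK(q-1)$ free entries.

**Assumption 4** (Outcome support) $m>nK(q-1)$.

**Theorem 1** *Let Assumptions 1 and 2 hold.*

*(i) Under Assumptions 3 and 4, a generic structure is identified. Thus $f_{W,Y,Z,X}$ determines $f_{W,Y,Z,X,U}$ up to the labels of $U$.*

*(ii) If Assumption 3 fails, then for every $m$ a generic structure is not identified, even locally.*

The proof is given in the Appendix. In part (i), no structure with fewer types fits the data. Hence $K$ is itself recovered as the smallest number of types that does.

When the treatment has many values, only some of them need to be used at a time.

**Corollary 1** *Let Assumptions 1 and 2 hold, put $n_0=K(p-1)+1$, and suppose $n\ge n_0$ and $m>n_0K(q-1)$. A generic structure is identified if and only if $K<pq$ and $(p,q,K)\neq(2,2,3)$.*

Factorization (2) is symmetric in $(W,Y)$ and $(Z,X)$. Theorem 1 therefore also covers a coarse outcome, such as a binary one, with a rich treatment. If $m\ge2$ and $n>mK(p-1)$, generic identification holds exactly when $K\le K^*(q,p,m)$.

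The bound on $K$ is exact, but Assumption 4 is not claimed to be minimal. Counting parameters shows that $m\ge nK(q-1)/(npq-d)$ is necessary, so Assumption 4 is within one of the best possible when $npq-d=1$. The exceptional set is not given explicitly. For $K\le\min(p,q)$, the earlier theorems still have the advantage of explicit conditions that apply with few outcome values.

## 4 Continuous Outcomes

Now let $Y$ take values in any measurable space. A structure consists of the law of $Y$ together with $f_{W|Y,U}$, $f_{X,U|Y}$ and $f_{Z|X,U}$, and is considered up to null sets of $Y$. Let $\rho(y)$ collect the $d-1$ free probabilities
$$f_{W|Y,U}(w|y,u),\ \ w<p,\qquad f_{X,U|Y}(x,u|y),\ \ (x,u)\neq(n,K).$$

**Assumption 5** (Variation) $\Pr\{Q(\rho(Y))=0\}=0$ for every nonzero polynomial $Q$.

For example, let $Y$ be a scalar with a Lebesgue density. Let $f_{W|Y,U}$ and $f_{X,U|Y}$ be multinomial logits with log odds affine in $y$, and suppose the $d-1$ slopes are linearly independent over the rationals. After clearing denominators, $Q(\rho(y))$ is a nonzero combination of exponentials with distinct rates. It has finitely many zeros, so Assumption 5 holds.

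**Theorem 2** *Let Assumptions 1 and 2 hold, and let $f_{Z|X,U}$ be generic.*

*(i) Under Assumption 3, every structure with this $f_{Z|X,U}$ that satisfies Assumption 5 is identified. Its competitors need not satisfy Assumption 5.*

*(ii) If Assumption 3 fails, some structure with this $f_{Z|X,U}$ satisfies Assumption 5 and is not identified.*

For instance, with a binary treatment and an outcome satisfying Assumption 5, two five-point questions generically identify eight types.

## 5 Summary

Self-reports need not be as fine as the unobservable they measure. Under the exclusion restrictions of Hu (2021), and with a sufficiently rich outcome, the largest number of generically identified types is given by (1). For two $q$-point scales this is $2q-2$ with a binary treatment. It rises to $q^2-1$ with many treatments when $q\ge3$. The smallest sufficient outcome support and the construction of estimators remain open.

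## 6 Appendix

### Notation and standard facts

The case $K=1$ is trivial, so let $K\ge2$. Lemmas 1–4 are over $\mathbb C$, and "generic" means "on a nonempty Zariski open set". We use three standard facts.

* **(F1)** Polynomial images of constructible sets are constructible. A constructible subset of an irreducible variety either contains a nonempty open set or lies in a proper closed set. If a constructible set maps to a set of dimension $s$ with fibers of dimension at most $e$, its dimension is at most $s+e$ (Hartshorne 1977, Exercises II.3.18–3.22).
* **(F2)** The image of a polynomial map has dimension equal to the generic rank of its differential. The points where that rank is at most $e$ have an image of dimension at most $e$ (Hartshorne 1977, III.10.5–10.6).
* **(F3)** Let matroids on a finite set have rank functions $r_1,\dots,r_n$. The set can be partitioned into $I_1,\dots,I_n$, with $I_x$ independent in the $x$th matroid, if and only if $\sum_xr_x(S)\ge|S|$ for every subset $S$ (Edmonds and Fulkerson 1965).

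Write $a\otimes b=ab^T$ and $a\cdot b=a^Tb$; orthogonality refers to this bilinear product. The unit vectors are $e_1,e_2,\dots$. Vectors in $\mathbb C^p$ are in *general position* if any $p$ or fewer are independent.

Fix one outcome and drop the index $y$. A *slice* is a pair $(A,c)$, where $A$ has columns $a_u\in\mathbb C^p$ and $c=(c_{xu})$ has columns $c_u\in\mathbb C^n$. Let $b_{xu}$ be column $u$ of $B_x$. For now no column is normalized. For $t\in\mathbb C^n$ put
$$t\circ b_u=(t_1b_{1u},\dots,t_nb_{nu})\in\mathbb C^{nq},\qquad L_u=\{t\circ b_u:t\in\mathbb C^n\},\qquad v_u=c_u\circ b_u.$$
Between two $n$-vectors, $\circ$ is the entrywise product. Placing the matrices (3) side by side gives
$$\phi_B(A,c)=\sum_ua_u\otimes v_u .$$
Let $\Sigma(B)$ be the Zariski closure of the image of $\phi_B$. It is irreducible.

The differential of $\phi_B$ has image $\sum_u\mathcal T_u$, where $\mathcal T_u=\mathbb C^p\otimes v_u+a_u\otimes L_u$ has dimension at most $p+n-1$. Call $(A,B,c)$ *regular* if the differential has rank $d$. This means that each $\mathcal T_u$ has dimension $p+n-1$ and their sum is direct. At a regular point:

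* all $a_u$, $c_u$ and $b_{xu}$ are nonzero;
* for each $x$, the $K$ matrices $a_u\otimes b_{xu}$ are independent;
* the spaces $L_u$ are distinct, since $L_u=L_{\bar u}$ would put $a_u\otimes v_{\bar u}$ in $\mathcal T_u\cap\mathcal T_{\bar u}$.

The kernel of the differential consists of the $(\dot A,\dot c)$ that satisfy, for every $x$,
$$\sum_uz_{xu}\otimes b_{xu}=0,\qquad z_{xu}\equiv c_{xu}\dot a_u+\dot c_{xu}a_u.\tag{$E_x$}$$
Suppose all $a_u$ and $c_u$ are nonzero and these equations force every $z_{xu}=0$. Then $\dot a_u=\lambda_ua_u$ and $\dot c_u=-\lambda_uc_u$ for scalars $\lambda_u$. The kernel has dimension $K$, so the point is regular.

Let $H=(H_1,\dots,H_n)$ consist of $p\times q$ matrices, and define the $p\times n$ matrices
$$G_u=[H_1b_{1u},\dots,H_nb_{nu}].$$
We call $H$ a *normal* at $(A,B,c)$ if it is orthogonal to every $\mathcal T_u$, that is, if
$$a_u^TG_u=0\quad\text{and}\quad G_uc_u=0\qquad\text{for all }u.\tag{4}$$
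At a regular point, (4) gives $\operatorname{rank}G_u\le\min(p,n)-1$. We first show that this bound is attained.

### Construction of a normal

**Lemma 1** *Let $a_1,\dots,a_K\in\mathbb C^p$ be in general position. Let $q'\ge2$, let $O\subset[K]$ have at least $p-1$ elements, and let $g\cdot a_u\ne0$ for all $u\in O$.*

*Let $F_1,F_2\subset\mathbb C^p$ be subspaces, each of which is zero or contains some $a_u$ with $u\notin O$. Assume at least one has dimension $0$, $1$ or $p$. If $F_2=0$, put $\ell=0$. Otherwise fix $\ell=\mathbb Ca_j\subset F_2$ with $j\notin O$. Put $N=\dim F_1+\dim F_2+|O|$, and assume that $F_2\ne\ell$ or $N<pq'$.*

*Then, for generic $h\in\ell^\perp$ and $b_u\in\mathbb C^{q'}$ subject to*
$$(g\cdot a_u)\,b_u(1)+(h\cdot a_u)\,b_u(2)=0,\qquad u\in O,\tag{5}$$
*the linear map*
$$\Psi(z_1,z_2,\lambda)=z_1\otimes e_1+z_2\otimes e_2+\sum_{u\in O}\lambda_ua_u\otimes b_u$$
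*on $F_1\times F_2\times\mathbb C^O$ has rank $\min(N,pq')$.*

**Proof:** Equation (5) can be solved for $b_u(1)$, so the admissible $(h,b)$ form an affine space. One example therefore suffices.

Set $F_k=0$ for $3\le k\le q'$. Put $\kappa_k=p-\dim F_k$, except that $\kappa_2$ is lowered by one if $F_2=\ell$. In either case $\kappa_2+\dim\ell\le p-1$.

Choose disjoint sets $O_k\subset O$ with $|O_k|\le\kappa_k$ such that the $a_u$, $u\in O_k$, are independent modulo $F_k$. We can arrange that these sets either exhaust $O$ or all have size $\kappa_k$. Indeed, at most one $F_k$ has dimension strictly between $1$ and $p$, and we fill its set first. This is possible because $F_k$ and the $a_u$, $u\in O$, together span $\mathbb C^p$. For every other $k$, any set of at most $\kappa_k$ elements will do. If $F_2=\ell$, then $N<pq'$ ensures that $O$ is exhausted.

By general position, some $h\in\ell^\perp$ is orthogonal to the $a_u$ with $u\in O_2$ and to no other $a_u$ with $u\in O$. Take
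$$b_u=e_1-\frac{g\cdot a_u}{h\cdot a_u}e_2\quad(u\in O_1),\qquad b_u=e_k\quad(u\in O_k,\ k\ge2),$$
and $b_u=0$ for any remaining $u$. Then (5) holds and, apart from zero columns, $\Psi$ is block triangular. Its diagonal blocks are injective. If $O$ is exhausted, $\Psi$ is injective. Otherwise all diagonal blocks are bijective and $\Psi$ is onto. Q.E.D.

**Lemma 2** *Under Assumption 3(i)–(ii), some regular point has a normal with $\operatorname{rank}G_u=\min(p,n)-1$ for at least one $u$.*

**Proof:** Deleting a type preserves regularity and (4). We may therefore take the largest $K$ that satisfies (i) and (ii), and prove the rank claim for $u=K$. Put $r=pq-K$, so that (i) reads $nr>K(p-1)$. Fix $A$ with columns in general position.

*Case A: $n(q-1)\le p+q-1$.* Here $K=\min\{n(q-1),p+q-2\}$. This value satisfies (i) because $r>(p-1)(q-1)$, while $K=n(q-1)=p+q-1$ would violate (i). Define
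$$I_x=\{(x-1)(q-1)+1,\dots,x(q-1)\}\quad(x<n),\qquad I_n=\{K-q+2,\dots,K\}.$$
These sets cover $[K]$, and each has a complement of size $K-q+1\le p-1$.

For $u\in I_x$, put $c_{xu}=1$ and let $b_{xu}$ run through $e_1,\dots,e_{q-1}$. For $u\notin I_x$, put $c_{xu}=0$ and $b_{xu}=e_q$. Then $(E_x)$ forces every $z_{xu}=0$, so the point is regular.

Choose $h_x$ with $h_x\cdot a_u\ne0$ exactly when $u\in I_x$. Then $H_x=h_x\otimes e_q$ satisfies (4). The vectors $h_1,\dots,h_{n-1}$ are independent because $I_1,\dots,I_{n-1}$ are disjoint. Column $x$ of $G_K$ equals $h_x$ whenever $K\notin I_x$. This includes every $x<n$ unless $q=2$ and $K=p=n-1$, in which case it includes every $x\le p-1$. The rank claim follows.

*Case B: $n(q-1)\ge p+q$.* The value $p+q-1$ satisfies (i) and (ii). Hence $K\ge p+q-1$ and $1\le r\le(p-1)(q-1)$.

The vectors $\dot a_u$, taken modulo $a_u$, contain $K(p-1)$ unknowns. We eliminate them in order, $r$ for each treatment. For $0\le x\le n$ put
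$$\nu_x=\min\{xr,K(p-1)\},\qquad u_x=\max\{1,\lceil\nu_x/(p-1)\rceil\}.$$
Then $u_0=1$, $u_n=K$ and $u_x-u_{x-1}\le q-1$. This difference is at most $q-2$ for $x=1$. The same holds for $x=n$, because $K(p-1)-\nu_{n-1}<r$. Set $c_{xu}=1$ if $u_{x-1}\le u\le u_x$, and $c_{xu}=0$ otherwise.

We construct $(B_x,H_x)$ successively, with $a_u^TH_xb_{xu}=0$ for all $u$. Starting from $F^0=\mathbb C^p$ and $\xi_0=0$, we also construct subspaces $F^x$ and vectors $\xi_x$ with the following properties for $1\le x<n$.

* **(I)** $F^x$ contains $a_{u_x}$ and has dimension $1+u_x(p-1)-\nu_x$. Every solution of $(E_1),\dots,(E_x)$ has $\dot a_{u_x}\in F^x$. If moreover $\dot a_{u_x}\in\mathbb Ca_{u_x}$, then $z_{x'u}=0$ for all $u$ and all $x'\le x$.
* **(II)** The sum $\sum_{x'\le x}c_{x'u}H_{x'}b_{x'u}$ equals $\xi_x$ for $u=u_x$ and vanishes for other $u$. Also, $\xi_x\cdot a_u=0$ exactly when $u=u_x$.
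* **(III)** The vectors $H_1b_{1K},\dots,H_xb_{xK}$ span a space of dimension $\min(x,p-1)$.

At step $x$, write $i=u_{x-1}$, $j=u_x$ and $O=[K]\setminus\{i,\dots,j\}$. Then $|O|\ge K-q\ge p-1$. Let $g_0$ be a vector orthogonal to no $a_u$, and make the following assignments.

| step | type with $b_{xu}=e_1$ | $F_1$ | $g$ | type with $b_{xu}=e_2$ | $F_2$ | $\xi_x$ |
|---|---|---|---|---|---|---|
| $1<x<n$ and $i<j$ | $i$ | $F^{x-1}$ | $-\xi_{x-1}$ | $j$ | $\mathbb C^p$ | $h$ |
| $x=1$; or $x<n$ and $i=j$ | none | $0$ | $g_0$ | $j$ | $F^{x-1}$ | $\xi_{x-1}+h$ |
| $x=n$ | $i$ | $F^{x-1}$ | $-\xi_{x-1}$ | none | $0$ | not needed |

Let $\sigma$ be the number of unassigned types in $\{i,\dots,j\}$. In every row $\sigma\le q-2$. Give these types the last $\sigma$ unit vectors, and put $q'=q-\sigma$.

Choose $h$ and the $b_{xu}$, $u\in O$, generically as in Lemma 1, with the $b_{xu}$ supported on the first $q'$ coordinates. Here $\ell=\mathbb Ca_j$ if $x<n$. Put $H_x=[g,h,0,\dots,0]$. Then $a_u^TH_xb_{xu}=0$ for all $u$. In every row of the table,
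$$N-pq'=j(p-1)-\nu_{x-1}-r.\tag{6}$$

Consider any solution of $(E_1),\dots,(E_x)$. The $\sigma$ types have $z_{xu}=0$. The types assigned to $e_1$ and $e_2$ have $z_{xu}$ in $F_1$ and $F_2$, by the induction hypothesis. For $u\in O$, we have $z_{xu}\in\mathbb Ca_u$. Thus $(E_x)$ yields an element of $\ker\Psi$.

Suppose first that $x<n$. If $F_2$ is replaced by $\ell$, then $N-pq'$ becomes either $-r$ or $(j-1)(p-1)-\nu_{x-1}-r$. Both are negative, since $(j-1)(p-1)<\nu_x\le\nu_{x-1}+r$. Lemma 1 therefore applies both to $F_2$ and to $\ell$, on the same family of $(h,b)$. It gives
$$\dim\ker\Psi=j(p-1)-\nu_x,\qquad \Psi\text{ is injective on }F_1\times\ell\times\mathbb C^O.$$
Let $F^x$ be the sum of $\ell$ and the projection of $\ker\Psi$ to $F_2$. It has the required dimension and contains $\dot a_j$. If $\dot a_j\in\ell$, then all $z_{xu}$ vanish. In particular $\dot a_i\in\mathbb Ca_i$, and induction completes (I).

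Property (II) follows from the table, because $\xi_x$ is generic in $a_j^\perp$.

For (III), it suffices to show that $H_xb_{xK}$ ranges over all of $a_K^\perp$ as $(h,b)$ varies. A generic choice then avoids the span of the earlier columns whenever that span is proper. If $j=K$, the vector is $h$. If $j<K$, then $K\in O$, and taking $b_{xK}(2)=1$ gives
$$H_xb_{xK}=h-\frac{h\cdot a_K}{g\cdot a_K}\,g.$$
Since $g\cdot a_j\ne0$, this map from $a_j^\perp$ to $a_K^\perp$ is injective, hence onto.

Finally, at $x=n$, the quantity (6) is negative, so $\Psi$ is injective. Thus all $z_{nu}$ vanish, and (I) shows that all earlier $z_{xu}$ vanish. The point is regular. Property (II) and $g=-\xi_{n-1}$ give (4), and (III) gives the rank of $G_K$. Q.E.D.

Let $\mathcal N$ be the set of $(A,B,c,H)$ with $(A,B,c)$ regular and $H$ a normal. It is a vector bundle over a nonempty open subset of an affine space, so it is irreducible.

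**Lemma 3** *Under Assumption 3, a generic point of $\mathcal N$ has the following properties.*

*(a) The columns of $A$, and those of each $B_x$, are in general position. Every $G_u$ has rank $\min(p,n)-1$.*

*(b) If $n>p\ge3$, any $p-1$ columns of each $G_u$ are independent. For $u\neq\bar u$, no invertible diagonal matrix carries the row space of $G_u$ to that of $G_{\bar u}$.*

*(c) If $n>p=2$, write $H_xb_{xu}=\eta_{xu}a_u^*$, where $a^*=(-a(2),a(1))^T$. Then all $\eta_{xu}$ are nonzero, and the $K$ vectors $(b_{xu}/\eta_{xu})_{x\in[n]}\in\mathbb C^{nq}$ are independent.*

**Proof:** Part (a) follows from Lemma 2, symmetry among the types, and irreducibility.

Let $n>p$, and let $\mathcal P$ be the set of $(A,B,H)$ with $a_u^TH_xb_{xu}=0$ for all $x,u$. Consider two open subsets of $\mathcal P$.

* On $\mathcal P_1$, the matrices $a_u\otimes b_{xu}$ are independent for each $x$. This is a vector bundle over an open set of $(A,B)$.
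* On $\mathcal P_2$, all $a_u^TH_x$ are nonzero. This is a vector bundle over an open set of $(A,H)$.

Both are irreducible, and they intersect. Otherwise, for generic $(A,B)$ and some $x,u$, the space $a_u\otimes\mathbb C^q$ would lie in the span of $a_1\otimes b_{x1},\dots,a_K\otimes b_{xK}$. By symmetry this would hold for every $u$, giving $K\ge q\min(p,K)$. That is impossible because $K<pq$ and $q\ge2$.

The projection $\mathcal N\to\mathcal P_1$ has dense image. To see this, start from a point satisfying (a). At all nearby points of $\mathcal P$, each $G_u$ has rank exactly $p-1$. Its kernel thus contains a vector close to $c_u$, and these vectors give a nearby point of $\mathcal N$.

Properties (b) and (c) are therefore generic if they follow from open conditions that hold somewhere on $\mathcal P_2$.

For (b), take $A$ in general position, $b_{xu}=e_1$, $b_{x\bar u}=e_2$, and all other columns of $B_x$ zero. Choose the first two columns of each $H_x$ generically in $a_u^\perp$ and $a_{\bar u}^\perp$. This is a point of $\mathcal P_2$, and any $p-1$ columns of $G_u$, or of $G_{\bar u}$, are independent.

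Let $\Delta_{ij}$ be the determinant of columns $i,j,5,\dots,p+1$ of $G_u$ in a basis of $a_u^\perp$. For $p=3$ only columns $i,j$ appear. The ratio
$$\chi(G_u)=\frac{\Delta_{12}\Delta_{34}}{\Delta_{13}\Delta_{24}}$$
depends only on the row space, is unchanged by rescaling columns, and is not constant. Since $G_u$ and $G_{\bar u}$ were chosen independently, the open condition $\chi(G_u)\ne\chi(G_{\bar u})$ holds.

For (c), take $H_x=[e_1,e_2,0,\dots,0]$ and $b_{xu}=(a_u^*,\beta_{xu})$ with $\beta_{xu}\in\mathbb C^{q-2}$. Then $\eta_{xu}=1$. The vectors in (c) are generically independent provided $K\le2+n(q-2)$. For $q\ge3$, this follows from $K\le2q-1$ and $n\ge3$. For $q=2$, Assumption 3(i) and (iii) give $K\le2$. Q.E.D.

### Uniqueness

**Lemma 4** *Under Assumption 3, a generic $B$ has the following properties.*

*(i) If $\Sigma(B)\subset\Sigma(B')$, there is a permutation $\pi$ such that $b'_{xk}$ is a nonzero multiple of $b_{x,\pi(k)}$ for all $x$ and $k$.*

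*(ii) For generic $(A,c)$, the equality $\phi_B(A',c')=\phi_B(A,c)$ implies $a'_u\otimes v'_u=a_u\otimes v_u$ for every $u$.*

**Proof:** For generic $B$, a generic slice is regular and has a normal $H$ as in Lemma 3. In particular, $\Sigma=\Sigma(B)$ has dimension $d$.

*Part (i).* Since $\Sigma(B')$ is irreducible of dimension at most $d$, it equals $\Sigma$. By (F1) and (F2), we can choose a smooth point
$$T=\phi_B(A,c)=\phi_{B'}(A',c')$$
of $\Sigma$ with both slices generic. Both are then regular, and $c'$ has no zero entry. Both maps are submersions onto $\Sigma$ at these slices, so $H$ is also a normal at $(A',B',c')$.

Fix $k$ and let $G'=[H_1b'_{1k},\dots,H_nb'_{nk}]$. For $t\in\ker G'$, replacing $c'_k$ by $c'_k+\varepsilon t$ preserves (4). For small $\varepsilon$ it also preserves regularity. Hence $H$ is orthogonal to the tangent space of $\Sigma$ at
$$T_\varepsilon=T+\varepsilon\,a'_k\otimes(t\circ b'_k).$$
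By the submersion property, $T_\varepsilon=\phi_B(\tilde A,\tilde c)$ for a regular slice. The matrices $G_u$ depend only on $H$ and $B$, so
$$\tilde a_u^TG_u=0,\qquad G_u\tilde c_u=0.\tag{7}$$
We show below that $L'_k=L_u$ for some $u$. Since the spaces $L'_k$ are distinct, this proves (i).

*Case $n\le p$.* Here $\ker G_u=\mathbb Cc_u$. By (7), the rows of $T_\varepsilon$ lie in $V=\operatorname{span}(v_1,\dots,v_K)$. Taking $t=c'_k$ shows that $V\cap L'_k\ne0$.

Suppose $L'_k$ differs from every $L_u$. Let $r_x(S)$ be the rank of $\{b_{xu}:u\in S\}$ modulo $b'_{xk}$. If $|S|=1$, then $\sum_xr_x(S)\ge1$. If $|S|\ge2$, then $n\ge2$ and Assumption 3(ii) give
$$\sum_xr_x(S)\ge n\,(\min\{|S|,q\}-1)\ge|S|.$$
Take the partition supplied by (F3). For the particular choice $c_{xu}=1\{u\in I_x\}$, the $v_u$ are independent modulo $L'_k$. They are then independent modulo $L'_k$ for generic $c$, which contradicts $V\cap L'_k\neq0$.

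*Case $n>p$.* Now (7) gives $\tilde a_u\in\mathbb Ca_u$. Subtracting $T$ from $T_\varepsilon$ shows that, for every $t\in\ker G'$,
$$a'_k\otimes(t\circ b'_k)=\sum_ua_u\otimes(s_u\circ b_u)\quad\text{for some }s_u\in\ker G_u.\tag{8}$$
Taking $t=c'_k$ gives numbers $R_{xu}$ with
$$a'_k\otimes b'_{xk}=\sum_uR_{xu}\,a_u\otimes b_{xu}\qquad\text{for every }x.\tag{9}$$
Write $R_u=(R_{xu})_x$. The matrices $a_u\otimes b_{xu}$ are independent for each $x$, so $s_u=R_u\circ t$ in (8).

Let $C_u$ and $C'$ be the row spaces of $G_u$ and $G'$. We have shown that $R_u\circ\ker G'\subset\ker G_u$. Taking orthogonal complements gives
$$R_u\circ C_u\subset C',\qquad \dim C_u=p-1,\qquad\dim C'\le p-1.\tag{10}$$
Let $S_u$ be the support of $R_u$. These sets cover $[n]$ by (9). It remains to show that only one is nonempty.

Let $p\ge3$. By Lemma 3(b), vectors in $C_u$ take arbitrary values on any $p-1$ coordinates, and a nonzero one has at most $p-2$ zeros. If every $|S_u|$ were at most $p-1$, then (10) would give $C'=\mathbb C^n$. Hence $|S_u|\ge p$ for some $u$, and $C'=R_u\circ C_u$. By (10), every other support lies in $S_u$, so $S_u=[n]$. Thus nonzero vectors in $C'$ have at most $p-2$ zeros.

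Suppose $S_{\bar u}$ is nonempty for some $\bar u\ne u$. If it is a proper subset of $[n]$, then $R_{\bar u}\circ C_{\bar u}$ contains a nonzero vector with at least
$$\min\{p-2,|S_{\bar u}|-1\}+n-|S_{\bar u}|\ge p-1$$
zeros, which is impossible. If $S_{\bar u}=[n]$, then $R_{\bar u}\circ C_{\bar u}=R_u\circ C_u$, contrary to Lemma 3(b).

Let $p=2$. Then $C_u$ is spanned by $(\eta_{xu})_x$, and (10) gives $R_{xu}\eta_{xu}=\mu_u\omega_x$ for some numbers $\mu_u,\omega_x$. Every $\omega_x$ is nonzero because the supports cover $[n]$. Applying $\det(a'_k,\cdot)$ to the first factor in (9) yields
$$\sum_u\mu_u\det(a'_k,a_u)\,\frac{b_{xu}}{\eta_{xu}}=0\qquad\text{for every }x.$$
By Lemma 3(c), all $\mu_u\det(a'_k,a_u)$ vanish. At most one $a_u$ is proportional to $a'_k$, so at most one $\mu_u$ is nonzero. This completes part (i).

*Part (ii).* By (F2), for generic $(A,c)$ the point $\phi_B(A,c)$ is smooth and all its preimages are regular. Thus $H$ is a normal at $(A',B,c')$. By (4) and Lemma 3(a), we have $c'_u\in\mathbb Cc_u$ if $n\le p$, and $a'_u\in\mathbb Ca_u$ if $n>p$. In both cases $a'_u\otimes v'_u-a_u\otimes v_u\in\mathcal T_u$. These differences sum to zero and the sum of the $\mathcal T_u$ is direct, so each vanishes. Q.E.D.

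### Normalization and failure of identification

Let $\mathcal B$ be the affine space of $B$ whose columns each sum to one. Let $\Theta$ be the affine space of slices $\theta=(A,c)$ in which each column of $A$ sums to one. Their dimensions are $nK(q-1)$ and $d$.

Rescalings of columns can be absorbed in $c$. Hence $\phi_B(\Theta)$ is dense in $\Sigma(B)$, and Lemma 4 holds for generic $B\in\mathcal B$ and generic $\theta\in\Theta$. With these normalizations, part (i) says that $B'$ is a relabeling of $B$, and part (ii) says that $\theta'=\theta$.

The properties used below are unchanged when all entries of $c$ are multiplied by a common nonzero constant. If such a property is generic, it is also generic on the hyperplane where those entries sum to one. Indeed, the exceptional polynomial may be replaced by any of its nonzero homogeneous components in $c$. The same remark applies jointly to several slices.

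**Lemma 5** *Suppose Assumption 3 fails, and let $(B,\theta_0)\in\mathcal B\times\Theta$ be real and generic. For small real $\varepsilon$ and real $\theta$ near $\theta_0$, there are real $(B^\varepsilon,\theta^\varepsilon)\in\mathcal B\times\Theta$, continuous in $(\varepsilon,\theta)$, such that*
$$\phi_{B^\varepsilon}(\theta^\varepsilon)=\phi_B(\theta).$$
*They equal $(B,\theta)$ exactly when $\varepsilon=0$, and $B^\varepsilon$ depends only on $(B,\varepsilon)$.*

**Proof:** Suppose first that $d\ge npq$. If the generic rank of $\phi_B$ on $\Theta$ is less than $d$, keep $B$ fixed and move $\theta$ along its fiber, using the constant rank theorem. Otherwise $d=npq$ and the differential is invertible. Replace $b_{11}$ by $b_{11}+\varepsilon(e_1-e_2)$ and apply the implicit function theorem.

Next suppose $K>n(q-1)$, and move $b_{11}$ in the same way. Generically $L_1$ and $v_2,\dots,v_K$ span the whole space, since $n+K-1\ge nq$. The linear equation
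$$v_1=t\circ b_1^\varepsilon+\sum_{u\ge2}\lambda_uv_u$$
therefore has a continuous solution with $(t,\lambda)=(c_1,0)$ at $\varepsilon=0$. Then
$$\phi_B(\theta)=a_1\otimes(t\circ b_1^\varepsilon)+\sum_{u\ge2}(a_u+\lambda_ua_1)\otimes v_u,$$
and renormalizing the columns gives $\theta^\varepsilon$.

Finally, let $(p,q,K)=(2,2,3)$. Put $\zeta_1=e_1$, $\zeta_2=e_2$ and $\zeta_3=e_1+e_2$. Any three distinct lines in a plane are linearly equivalent to any other three. So there are invertible matrices $P$ and $P_x$, continuous in $A$ and $B_x$ respectively, with $a_u\propto P\zeta_u$ and $b_{xu}\propto P_x\zeta_u$. Block $x$ of $\phi_B(\theta)$ then has the form $PS_xP_x^T$ with $S_x$ symmetric.

Replace $\zeta_3$ by $e_1+(1+\varepsilon)e_2$. The three matrices $\zeta_u\otimes\zeta_u$ remain a basis of the symmetric $2\times2$ matrices. Expanding each $S_x$ in the new basis and renormalizing gives $(B^\varepsilon,\theta^\varepsilon)$. Q.E.D.

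### Proofs of the main results

**Proof of Theorem 1:** (i) Let $\mathcal E\subset\mathcal B\times\Theta^m$ consist of the complex parameters whose arrays $\phi_B(\theta_1),\dots,\phi_B(\theta_m)$ are also produced by a parameter that is not a relabeling. This set is constructible by (F1).

Fix $B$ as in Lemma 4. If $B'\in\mathcal B$ is not a relabeling of $B$, then $\{\theta:\phi_B(\theta)\in\Sigma(B')\}$ is a proper closed subset of $\Theta$. Consider the constructible set of $(B',\theta_1,\dots,\theta_m)$ such that $B'$ is not a relabeling and $\phi_B(\theta_y)\in\phi_{B'}(\Theta)$ for every $y$. By (F1) and Assumption 4, its dimension is at most
$$nK(q-1)+m(d-1)<md.$$
For generic $(\theta_1,\dots,\theta_m)$, every competitor therefore has $B'=B$ after relabeling. Lemma 4(ii) then gives $\theta'_y=\theta_y$ for all $y$.

Thus $\mathcal E$ contains no nonempty open set and lies in a proper closed set. By the scaling remark, this remains true when total probability is fixed at one. The real structures are Zariski dense in that hyperplane, which proves (i).

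(ii) A generic structure has positive probabilities and distinct columns in $B_1$. Apply Lemma 5 to each of its $m$ slices, with the common path $B^\varepsilon$. The observed distribution, and hence total probability, is unchanged. For small $\varepsilon\ne0$, all probabilities stay positive and the new structure is not a relabeling. Q.E.D.

**Proof of Corollary 1:** Necessity follows from Theorem 1(ii). For sufficiency, Assumption 3 holds with $n_0$ in place of $n$. Apply Theorem 1(i) conditionally on $X\in S$, for each set $S$ of $n_0$ treatments that contains $x=1$. A generic structure has generic conditional structures, so each is identified. The permutations agree because the columns of $B_1$ are distinct. These sets cover all treatments, and $\Pr(X\in S)$ is observed. Q.E.D.

**Proof of Theorem 2:** Let $\theta(y)=(A_y,f_{X,U|Y}(\cdot,\cdot|y))$. The observed array $f_{W,Z,X|Y}(\cdot|y)$ equals $\phi_B(\theta(y))$ almost surely. The slice $\theta(y)$ lies in the hyperplane of $\Theta$ with total probability one, on which $\rho$ gives affine coordinates.

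(i) A competitor with matrices $B'$ must satisfy $\phi_B(\theta(Y))\in\Sigma(B')$ almost surely. Take any polynomial that vanishes on $\Sigma(B')$ and compose it with $\phi_B$. By Assumption 5, the composition vanishes on the whole hyperplane. Since $\Sigma(B')$ is a cone, it follows that $\Sigma(B)\subset\Sigma(B')$. Lemma 4(i) gives $B'=B$ after relabeling.

By Assumption 5 and the scaling remark, $\theta(Y)$ almost surely avoids the exceptional set in Lemma 4(ii). Hence $\theta'(Y)=\theta(Y)$ almost surely.

(ii) Choose a positive slice $\theta_0$ with total probability one to which Lemma 5 applies. Let $Y$ be uniform on $[0,1]$, and use the logit example of Section 4 with $\theta(0)=\theta_0$. Take rationally independent slopes so small that every $\theta(y)$ lies in a compact neighborhood of $\theta_0$ on which Lemma 5 holds and all probabilities are positive. Assumption 5 is satisfied. For small $\varepsilon\ne0$, the structure $(B^\varepsilon,\theta(\cdot)^\varepsilon)$ produces the same observed distribution and is not a relabeling. Q.E.D.
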